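# Finite-Precision Polynomial Evaluation and Regression in Fixed Dimension, at Amortized Cost Polylogarithmic in the Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Avron, Sindhwani and Woodruff showed that the degree $q$ of an additive polynomial model enters the leading term of the arithmetic cost of regression only through $\log q$. We prove a corresponding result for polynomial models with all interactions, counting bit operations, when the number $d$ of variables is fixed and the inputs have $L$ bits.

The core is a deterministic online algorithm that finds the exact sign and the $L$ leading bits of a $d$-variate polynomial of description size $N$ at $n$ rational points, in time $n(L+\log N)^{O(d^2)}+\mathrm{poly}(N,L)$. No conditioning assumption is made. The algorithm combines complex-analytic cell decompositions with the auxiliary polynomials used to count rational points. As a consequence, one pass over $L$-bit integer data, in time $n(L+\log(nq/\varepsilon))^{O(d^2)}+\mathrm{poly}(q,L,\log n,1/\varepsilon)$, yields a coreset for polynomial regression that is valid for all symmetric norms at once. The exponents of the additive terms depend on $d$.

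## 1 Introduction

Sketching replaces a regression problem

$$\min_x \|Zx-b\|_p,\qquad Z\in\mathbb R^{n\times k},\quad n\gg k, \tag{1}$$

by a small one, in time close to the number $\mathrm{nnz}(Z)$ of nonzero entries of $Z$ [8]. In nonlinear regression, $Z$ is generated from a much smaller data matrix $A\in\mathbb R^{n\times d}$, so one can hope to do better. Avron, Sindhwani and Woodruff [1] did so for the matrix $Z=T_q(A)$ whose columns are the powers $0,\dots,q-1$ of the individual features. They solve least squares to accuracy $1+\varepsilon$ with $O(\mathrm{nnz}(A)\log^2q)+\mathrm{poly}(dq/\varepsilon)$ arithmetic operations, and obtain a similar bound for $p=1$.

Their result suggests that a high degree is almost free on a large dataset. It leaves two questions.

○ *Is this still true when the features interact?* The method of [1] rests on univariate multipoint evaluation. For a general polynomial in two variables, the known methods spend a power of $q$ on each sample.

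○ *Is it still true when bits are counted?* The exact value of a polynomial of degree $q$ at an $L$-bit point has about $qL$ bits. Rounding is not a remedy, since $Z$ can have condition number exponential in $q$.

We answer both questions positively in fixed dimension.

**Definition 1** *(Multivariate Vandermonde Matrix) For $A\in\mathbb R^{n\times d}$, let $V_q(A)$ be the $n\times q^d$ matrix whose $i$-th row lists the monomials $A_{i,1}^{\alpha_1}\cdots A_{i,d}^{\alpha_d}$ with $0\le\alpha_j<q$.*

**Definition 2** *(Size) A rational number has $L$ bits if its numerator and denominator are at most $2^L$ in absolute value. An $L$-bit point has $L$-bit coordinates. A family of rational polynomials has size $N$ if its cardinality, its degrees and the bit lengths of its coefficients are all at most $N$.*

Time means bit operations on a random access machine. Until Section 4, $d$ is fixed. Constant factors and the degree of $\mathrm{poly}(\cdot)$ may depend on $d$, while the constants in exponents such as $O(d^2)$ are absolute. We take $L,N\ge2$ and $0<\varepsilon<1$.

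**Multivariate Polynomial Regression:** *Given $A$ and $b$ with $L$-bit integer entries, find $x'$ such that*

$$\|V_q(A)x'-b\|_p\le(1+\varepsilon)\min_x\|V_q(A)x-b\|_p .$$

Fixed-point data reduce to integer data by scaling. Our contributions are the following. All the algorithms are deterministic.

○ **Evaluation.** A polynomial of size $N$ can be evaluated online at $n$ points of $L$ bits, with exact sign and relative error $2^{-L}$, in total time $n(L+\log N)^{O(d^2)}+\mathrm{poly}(N,L)$ (Corollary 9). The same time suffices to classify the points by their signs on a whole family of size $N$ (Theorem 8). To our knowledge, for $d\ge2$ no earlier method had a cost per point subpolynomial in the degree together with an overhead polynomial in $N$ and $L$.

○ **Regression.** For $p=\infty$ and each fixed rational $p\ge1$, the problem above is solvable in one pass and in time

$$n\,(L+\log(nq/\varepsilon))^{O(d^2)}+\mathrm{poly}(q,L,\log n,1/\varepsilon). \tag{2}$$

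For data with $O(\log n)$ bits, the cost per sample is polylogarithmic, although a row of $V_q(A)$ has $q^d$ entries. A single coreset serves all symmetric norms (Theorem 10 and Corollary 11). For $p=2$, a second pass makes the dependence on $1/\varepsilon$ polylogarithmic (Theorem 12).

○ **Dependence on dimension.** Under the hyperclique hypothesis, when $d$ grows, even testing for an exact fit cannot be done at a cost per sample of $d^c$ with $c$ independent of the degree (Proposition 13).

These results are asymptotic. The cost per point is amortized, and the degree of the additive polynomial grows rapidly with $d$.

## 2 Interaction Models, Multipoint Evaluation and Rational Points

The column space of $V_q(A)$ contains the additive model $T_q(A)$. It also contains the random feature model $T_q(AG)$ of [1], for every matrix $G$. In fixed dimension our coreset therefore applies to both, with any constraint on the coefficients, and $AG$ is needed only on the selected rows.

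Shi and Woodruff [18] showed that regression reduces to polylogarithmically many matrix-vector products and a small problem. Meyer, Musco, Musco, Woodruff and Zhou [14] obtained small samples for univariate polynomial regression in every $\ell_p$ norm, including $\ell_\infty$. Both papers count arithmetic operations.

A product with $V_q(A)$ is a multipoint evaluation. The algebraic algorithm of Nüsken and Ziegler [16] spends a power of $q$ on each point. The modular algorithm of Kedlaya and Umans [12] gives exact values, at a cost per point that is at least their length. Ghosh, Harsha, Herdade, Kumar and Saptharishi [11] achieve additive error $2^{-t}$ in time nearly linear in $(n+q^d)t$, but deciding a sign can require $t=\Omega(qL)$. In one variable, fast numerical evaluation by piecewise approximations of low degree is known; see Moroz [15].

The difficulty lies with points extremely close to the zero set. Suppose we are given the expanded form of

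$$f=(Y-X^2)\,g(X,Y)+2^{-q}h(X,Y),$$

and many samples lie on the parabola $Y=X^2$. An approximation of $f$ to polylogarithmically many bits says nothing about its sign there. An algorithm should discover the parabola and continue in one variable.

We show that at rational points this is the only kind of difficulty. Points not too close to the zero set lie in polynomially many simple regions on which $f$ has no complex zero. The remaining $L$-bit points lie *exactly* on polynomially many hypersurfaces of degree $\mathrm{poly}(L)$, whatever the degree of $f$. The algorithm learns these hypersurfaces from the queries and eliminates a variable on each.

The ingredients have a long history.

- The projection steps come from cylindrical algebraic decomposition [9].
- The zero-free regions are an elementary, algorithmic relative of the parametrizations of Yomdin [21] and Binyamini and Novikov [5].
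- Covering rational points by auxiliary hypersurfaces and inducting on dimension is the method of Bombieri and Pila [7] and Pila and Wilkie [17]. We use its pigeonhole form [19], with degree polylogarithmic in the height as in [6]. Rational points near curves were studied algorithmically by Elkies [10].
- The regression algorithm uses determinant-doubling exchanges, as in barycentric spanners [2] and online $\ell_\infty$ coresets [20].

What is new is the use of this geometry to evaluate polynomials, and the running times that result.

## 3 Fast Evaluation and Regression

### 3.1 Background

#### 3.1.1 Computer Algebra

We use the following standard facts [3].

**(A1)** For polynomials of size $N$ in a fixed number of variables, products, square-free parts, resultants and subresultants are computable in time $\mathrm{poly}(N)$. The distinct complex roots of a univariate polynomial of size $N$ are at least $2^{-\mathrm{poly}(N)}$ apart. Its real roots can be listed in order, to accuracy $2^{-K}$, in time $\mathrm{poly}(N,K)$. Every root $\zeta$ of $s_mY^m+\dots+s_0$ satisfies Cauchy's bound $|s_m\zeta|\le2\max_l|s_l|$.

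**(A2)** View $G$ as a polynomial in $X_i$. Let $\mathrm{Elim}_i(G)$ consist of its coefficients, together with the principal subresultant coefficients of each truncation of $G$ and the derivative of that truncation. For $x'\in\mathbb C^{d-1}$, the set of members vanishing at $x'$ determines whether $G(x',\cdot)$ is zero, its degree, and its number of distinct complex roots.

**(A3)** (Thom's lemma) Two real roots of a nonzero real univariate polynomial are equal if every derivative has the same sign at both.

**(A4)** Any $m$ real polynomials of degree at most $D$ take at most $\mathrm{poly}(m,D)$ sign vectors on $\mathbb R^d$.

#### 3.1.2 Holomorphic Functions on Polydiscs

Let $\mathbb D^e(\rho)=\{t\in\mathbb C^e:\|t\|_\infty\le\rho\}$, $\mathbb D^e=\mathbb D^e(1)$ and $I=[-\frac12,\frac12]$. "Holomorphic on a polydisc" means holomorphic in a neighborhood of it. If $g$ is holomorphic and $|g|\le B$ on $\mathbb D^e$, its Taylor coefficients are bounded by $B$. Its homogeneous part of degree $l$ is bounded by $B\rho^l$ on $\mathbb D^e(\rho)$.

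**(A5)** Suppose a nonzero polynomial in $Y$ has holomorphic coefficients on $\mathbb D^e$, constant degree, and a constant number of distinct roots. Then these roots are holomorphic functions that never meet, and each has constant multiplicity. If the coefficients are real at real points, a root that is real at one real point is real at all real points.

Indeed, continuity of roots makes the multiplicities locally constant. A root of multiplicity $m$ is a simple root of the $(m-1)$-th derivative, and the polydisc is simply connected. A real root could become nonreal only by splitting from its conjugate.

**Lemma 3 (Zero-Free Functions Vary Slowly)** *Let $g$ be holomorphic and zero-free on $\mathbb D^e$, where $e\le d$. Suppose $|g|\le2^M$ on $\mathbb D^e$ and $|g(t_0)|\ge2^{-M}$ for some $t_0\in I^e$. Then $\log g$ is $O(M)$-Lipschitz on $\mathbb D^e(3/4)$.*

**Proof:** The function $M\ln2-\ln|g|$ is nonnegative, harmonic, and at most $2M$ at $t_0$. By Harnack's inequality it is $O(M)$ on $\mathbb D^e(7/8)$, so its gradient is $O(M)$ on $\mathbb D^e(3/4)$. The Cauchy–Riemann equations give the same bound for the derivative of $\log g$. ∎

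Let $\eta\le1/4$ be a power of two. To *zoom* a map $\Phi$ on $\mathbb D^e$ by $\eta$ is to replace it by the $O(\eta^{-e})$ maps

$$t\mapsto\Phi(o+\eta t),\qquad o\in\eta\mathbb Z^e\cap I^e .$$

A parameter $t_0\in I^e$ is assigned to the nearest $o$ and becomes $(t_0-o)/\eta\in I^e$. On $\mathbb D^e$, the new maps use only the values of $\Phi$ on $\mathbb D^e(3/4)$.

### 3.2 Main Lemmas

**Definition 4** *(Charts and Patches) A chart is a polynomial map $\phi:\mathbb D^j\to\mathbb D^j(5)$ with rational coefficients. A patch is a polynomial map $\Psi:\mathbb D^{i-1}\to\mathbb D^i(5)$ with rational coefficients, where $1\le i\le d$. A point $x$ is $K$-close to $\Psi$ if $\|(x_1,\dots,x_i)-\Psi(t)\|_\infty\le2^{-K}$ for some $t\in I^{i-1}$.*

**Lemma 5 (Chart or Patch)** *Let $P$ be a nonzero polynomial of size $N$ in $j\le d$ variables, and let $K\ge1$ be an integer. In time $\mathrm{poly}(N,K)$ one can build a list of charts and patches and a search procedure. Given an $L$-bit point $x\in[-1,1]^j$, the procedure returns, in time $(K+L+\log N)^{O(j)}$, one of the following:*

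*(a) the index of a chart $\phi$ such that $P\circ\phi$ has no zero in $\mathbb D^j$, with a rational $t\in I^j$ satisfying $\phi(t)=x$;*

*(b) the index of a patch to which $x$ is $K$-close.*

**Proof:** We use induction on $j$, the case $j=0$ being trivial. Write $x=(x',y)$, with variables $(X',Y)$.

*Step 1: projection.* Put $P_1=(Y^2-4)P$. Let $S$ be the square-free part of

$$\mathrm{Res}_W\big(P_1(X',W),\,P_1(X',2Y-W)\big).$$

Let $P^\flat(X')$ be the product of the leading coefficients of $P_1$ and $S$ in $Y$ and the discriminant of $S$ in $Y$. It is nonzero and has size $\mathrm{poly}(N)$.

Wherever $P^\flat(x')\ne0$, the roots of $S(x',\cdot)$ are simple. They are exactly the averages of two, possibly equal, roots of $P_1(x',\cdot)$. So they include $\pm2$ and all roots of $P(x',\cdot)$. For real $x'$ they also include the real parts of those roots.

Apply the induction hypothesis to $P^\flat$. If the search for $x'$ returns a patch, return it. Otherwise it returns a chart $\psi_0$ and a parameter for $x'$. The following construction is made for each chart $\psi_0$ in the list. Charts for which it fails are never returned and can be discarded.

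*Step 2: making the roots move almost rigidly.* By (A5), the roots of $S(\psi_0(t),\cdot)$ are holomorphic on $\mathbb D^{j-1}$. Let $s(t)$ be the leading coefficient, and let $\zeta\ne\zeta'$ be two roots. The functions $s$ and $s\cdot(\zeta-\zeta')$ are zero-free. By Cauchy's bound they have modulus at most $2^M$, with $M=\mathrm{poly}(N,K)$. At $t=0$ they have modulus at least $2^{-M}$, by root separation for the rational polynomial $S(\psi_0(0),\cdot)$.

Let $\Lambda=16^d$ and zoom $\psi_0$ by a sufficiently small $\eta=1/\mathrm{poly}(N,K)$. By Lemma 3, for each resulting chart $\psi$ and all pairs of roots,

$$\big|(\zeta-\zeta')(t)-(\zeta-\zeta')(t')\big|\le\tfrac1{100}\big|(\zeta-\zeta')(t')\big|\qquad\text{for }t,t'\in\mathbb D^{j-1}(\Lambda). \tag{3}$$

For real $t$, the real roots stay real and keep their order. Let $-2=c_0<\dots<c_h=2$ be those in $[-2,2]$. Taking $\zeta'=2$ in (3) gives $|c_a|\le2.04$ on $\mathbb D^{j-1}(\Lambda)$.

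*Step 3: approximating the real roots.* Let $r=K+13$. Compute $c_a$ to accuracy $\Lambda^{-r}$ on the tensor grid with $r+1$ equally spaced nodes of $[-1,1]$ in each variable, and interpolate.

On the complex unit disc, the absolute values of the univariate Lagrange polynomials sum to at most

$$\sum_{l=0}^r\frac{r^r}{l!\,(r-l)!}\le6^r .$$

The Taylor polynomial of $c_a$ of total degree $r$ has error at most $\Lambda^{-r}$ on $\mathbb D^{j-1}$, and interpolation reproduces it. The interpolant therefore has error at most $(1+2\cdot6^{rd})\Lambda^{-r}\le3\cdot2^{-r}$. Its coefficients are at most $3$ in absolute value. Rounding them gives a polynomial $\tilde c_a$ of degree $O(K)$, with $O(K)$-bit dyadic coefficients, such that

$$|\tilde c_a-c_a|\le\gamma:=2^{-K-10}\quad\text{on }\mathbb D^{j-1}.$$

*Step 4: the search.* We have $x'=\psi(t^*)$ with $t^*\in I^{j-1}$, and $\tilde c_0(t^*)\le y<\tilde c_h(t^*)$. Bisection on the index finds $a$ with

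$$\tilde c_a(t^*)\le y<\tilde c_{a+1}(t^*).$$

Let $\tilde c$ be the nearer of these two polynomials, let $c$ be the root it approximates, and put $w=y-\tilde c(t^*)$.

If $|w|\le2^{-K}$, return the patch $t\mapsto(\psi(t),\tilde c(t))$. Otherwise, let $\rho$ be the power of two with $|w|/32<\rho\le|w|/16$, and let $l$ be an integer nearest to $w/\rho$. Return the chart

$$\phi(t,\tau)=\big(\psi(t),\ \tilde c(t)+\rho(l+\tau)\big)$$

and the parameter $(t^*,\tau^*)$, where $\tau^*=w/\rho-l\in I$. Since $|w|\le2+\gamma$, this map takes $\mathbb D^j$ into $\mathbb D^j(5)$. There are only $O(K)$ possible pairs $(\rho,l)$, so all these maps can be listed in advance.

*Step 5: the returned chart avoids the zeros of $P$.* The roots of $P(\psi(t),\cdot)$ vary continuously and lie among the roots of $S$, which never meet. They therefore form a fixed subset of the root functions. Let $\zeta$ be one of them.

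The real part of $\zeta(t^*)$ is a root of $S(x',\cdot)$, so it is not strictly between $c_a(t^*)$ and $c_{a+1}(t^*)$. Hence

$$\theta:=|y-\zeta(t^*)|\ge|w|-\gamma\ge0.99|w|,\qquad|(\zeta-c)(t^*)|\le\theta+|w|+\gamma\le3\theta .$$

For $(t,\tau)\in\mathbb D^j$, let $y'$ be the last coordinate of $\phi(t,\tau)$. Then

$$\begin{aligned}(y'-\zeta(t))-(y-\zeta(t^*))={}&\rho(\tau-\tau^*)+\big[(\tilde c-c)(t)-(\tilde c-c)(t^*)\big]\\&-\big[(\zeta-c)(t)-(\zeta-c)(t^*)\big].\end{aligned}$$

By (3), the right side has modulus at most $2\rho+2\gamma+0.03\,\theta<\theta$. Thus $y'\ne\zeta(t)$. The leading coefficient of $P$ does not vanish along $\psi$ either, so $P\circ\phi$ has no zero.

*Cost.* Each of the $j$ levels increases all sizes polynomially. At each level, a query evaluates $O(\log N)$ polynomials of degree $O(K)$ with $O(K)$-bit coefficients. The bit length of the parameter grows by $O(\log(NK))$ in the zoom and by a factor $O(K)$ in Step 4. The stated bounds follow. ∎

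The next lemma is where rationality is essential. Its parameters do not depend on the degree of the patch.

**Lemma 6 (Auxiliary Polynomial)** *There are integers $D=O(L^{d-1})$ and $K=O(L^d)$ with the following property. For every patch, some nonzero integer polynomial of degree less than $D$ in each variable vanishes at all $L$-bit points of $[-1,1]^d$ that are $K$-close to the patch.*

**Proof:** Let the patch be $\Psi:\mathbb D^{i-1}\to\mathbb D^i(5)$, and put $E=DL$. Consider the $2^{ED^i}$ polynomials $G(X_1,\dots,X_i)$ with degree less than $D$ in each variable and coefficients in $\{0,\dots,2^E-1\}$. On $\mathbb D^i(5)$, both $|G|$ and $\|\nabla G\|_1$ are at most $2^{C_1E}$, for an integer $C_1$ depending only on $d$.

Let $r=(C_1+d+3)E$. On $I^{i-1}$, the Taylor terms of $G\circ\Psi$ of degree above $r$ contribute at most $2^{C_1E-r}\le2^{-dE}/8$. There are at most $(r+1)^{i-1}$ other coefficients. They are real and bounded by $2^{C_1E}$. Round them down to multiples of $2^{-dE}(r+1)^{-d}/4$. The number of possible outcomes is at most $2^{C_2E^i}$, with $C_2$ depending only on $d$.

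Choose $D>C_2L^{d-1}$. Then $ED^i>C_2E^i$, so two of the polynomials have the same outcome. Their difference $Q$ is nonzero and satisfies $|Q\circ\Psi|\le2^{-dE}/2$ on $I^{i-1}$.

Take $K=r$. If $x$ is $K$-close to $\Psi$, then

$$|Q(x)|\le2^{-dE}/2+2^{C_1E+1-K}<2^{-dE}.$$

At an $L$-bit point, $Q(x)$ is rational with denominator at most $2^{dDL}=2^{dE}$. So $Q(x)=0$. ∎

We will not need to find this particular $Q$. Its existence guarantees that interpolation on the queries always succeeds.

### 3.3 Fast Evaluation

**Definition 7** *(Cell) A cell for a family $\mathcal F$ of $d$-variate polynomials is a holomorphic map $\Phi:\mathbb D^e\to\mathbb C^d$, with $0\le e\le d$, that is real at real points and such that each $f\circ\Phi$, $f\in\mathcal F$, is either identically zero or zero-free.*

Every $f\in\mathcal F$ has constant sign on $\Phi(I^e)$. Algorithm 1 names cells by labels and does not need to compute the maps.

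---

**Algorithm 1** Locate

1. **Input:** A family $\mathcal F$ in $d$ variables, and a stream of $L$-bit points of $[-1,1]^d$. If $d=0$, every query gets the same label.
2. **Setup:** Take $D,K$ from Lemma 6. Apply Lemma 5 to the product of the nonzero members of $\mathcal F$. Give each patch an empty list of points and the polynomial $Q=1$.
3. **On a query $x$:** Run the search. If it returns a chart and a parameter, output them.
4. Otherwise it returns a patch. If the polynomial $Q$ of this patch has $Q(x)\ne0$, append $x$ to the list and replace $Q$, by Gaussian elimination, with a nonzero polynomial of degree less than $D$ in each variable that vanishes on the list.
5. Compute the vector $\sigma$ of the signs at $x$ of all partial derivatives $\partial^\alpha Q$. Using only $\sigma$, choose a derivative $R=\partial^\alpha Q$ and an index $i$ with $R(x)=0$ and $\partial_iR(x)\ne0$.
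6. On the first occurrence of the triple (patch, $Q$, $\sigma$), create a child instance in $d-1$ variables for the family $\bigcup_{g\in\mathcal G}\mathrm{Elim}_i(gR)$, where $\mathcal G=\mathcal F\cup\{1\}\cup\{\partial^\beta Q\}_\beta$.
7. Send $x$, with coordinate $i$ deleted, to that child. Take as label the triple together with the child's label, and take the child's parameter. Zoom by $1/4$ and output the result.

---

**Theorem 8** *Fix $d$. Let $\mathcal F$ be a family of $d$-variate polynomials of size $N$, and let $L$ be given. There is a deterministic online algorithm that assigns to each $L$-bit point $x$ a label and a rational parameter $t$, with the following guarantees.*

*(i) At most $\mathrm{poly}(N,L)$ labels are ever used.*

*(ii) Each label has a cell $\Phi:\mathbb D^e\to\mathbb C^d$ for $\mathcal F$, bounded by $2^{\mathrm{poly}(N,L)}$, such that $t\in I^e$ and $x=\Phi(t)$ for every point given that label. In particular, points with the same label have the same signs on $\mathcal F$.*

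*(iii) Any $n$ queries take total time $n(L+\log N)^{O(d^2)}+\mathrm{poly}(N,L)$ and space $\mathrm{poly}(N,L)$.*

**Proof:** Scale the variables by $2^{-L}$. This at most doubles $L$ and puts the queries in $[-1,1]^d$. We analyze LOCATE by induction on $d$.

*The steps are well defined.* Lemma 6 shows that the interpolation in Step 4 always has a nonzero solution. After that step, $Q\ne0$ and $Q(x)=0$. A derivative of least order that does not vanish at $x$ thus has the form $\partial_iR$ with $R(x)=0$, as Step 5 requires.

*Proof of (ii).* A chart returned in Step 3 is a cell. Consider instead a query $x$ that reaches Step 7. Let $\Phi'$ be the cell of the child's label, and let $t^*$ be the child's parameter. For $g\in\mathcal G$, write $g_t$ for the univariate polynomial obtained by substituting $\Phi'(t)$ for all variables other than $X_i$. Define $R_t$ in the same way.

By (A2), each $g_tR_t$ is either zero for all $t$, or has constant degree and a constant number of distinct roots. The second case holds for $g=1$, since $\partial_iR(x)\ne0$. By (A5), the root $x_i$ of $R_{t^*}$ extends to a holomorphic root $\zeta(t)$ of $R_t$, of constant multiplicity and real at real points. Let $\Phi$ be $\Phi'$ with $\zeta$ inserted as coordinate $i$.

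Fix $g\in\mathcal G$. If $g_tR_t=0$ for all $t$, then $g\circ\Phi\equiv0$. Otherwise $\zeta$ is one of the root functions of $g_tR_t$ and has constant multiplicity there. Subtracting its multiplicity in $R_t$ shows that its multiplicity in $g_t$ is constant. So $g\circ\Phi$ is identically zero or zero-free, and $\Phi$ is a cell for $\mathcal G$.

In particular, the derivatives of $Q$ have sign vector $\sigma$ throughout $\Phi(I^e)$. Let $\tilde x$ be another query with the same triple and child label, and with parameter $\tilde t$. The points $\tilde x$ and $\Phi(\tilde t)$ agree outside coordinate $i$. Their $i$-th coordinates are roots of $R_{\tilde t}$ at which all derivatives have the same signs. By (A3), $\tilde x=\Phi(\tilde t)$. Thus one map serves all these queries.

The leading coefficient of $R_t$ is zero-free and bounded by $2^{\mathrm{poly}(N,L)}$. At $t^*$ it is a nonzero rational of polynomial bit length. By Lemma 3 it has modulus at least $2^{-\mathrm{poly}(N,L)}$ on $\mathbb D^e(3/4)$. Cauchy's bound then gives $|\zeta|\le2^{\mathrm{poly}(N,L)}$ there. After the zoom, the cells are bounded as claimed.

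*Proof of (i) and (iii).* When Step 4 appends $x$, the old $Q$ vanishes on the old list but not at $x$. The monomial vectors of the listed points are therefore linearly independent, and each patch changes its $Q$ at most $D^d$ times. By Cramer's rule, $Q$ can be taken to have $L^{O(d^2)}$-bit integer coefficients. By (A4), each $Q$ gives $\mathrm{poly}(L)$ vectors $\sigma$.

Each instance thus has polynomially many children, each with a family of polynomial size. The recursion has depth $d$. So the number of labels, the space, and the total cost of all setups and interpolations are $\mathrm{poly}(N,L)$.

The remaining work for a query, at each of at most $d$ levels, is one search from Lemma 5, evaluation of the derivatives of one $Q$, and dictionary lookups. A child receives a subset of the original coordinates, so $L$ does not grow in the recursion. Since $K=O(L^d)$, this work takes time $(L+\log N)^{O(d^2)}$. ∎

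**Corollary 9** *Fix $d$, and let $f$ be a $d$-variate polynomial of size $N$. For $n$ points of $L$ bits, presented online, one can deterministically compute floating-point numbers $\tilde f(x)$ with*

$$|\tilde f(x)-f(x)|\le2^{-\ell}|f(x)|$$

*in total time $n(L+\ell+\log N)^{O(d^2)}+\mathrm{poly}(N,L,\ell)$, for any given $\ell\ge1$. In particular, all signs and zeros are determined exactly.*

**Proof:** To obtain signs, apply Theorem 8 to $\{f\}$, evaluate $f$ exactly at the first point of each label, and store the sign. Zeros are then settled, and by symmetry we may suppose $f(x)>0$.

We have $2^{-M}\le f(x)\le2^M$ with $M=\mathrm{poly}(N,L)$. For each integer $m$ with $|m|\le M+1$, keep a sign structure for the $(d+1)$-variate polynomial $f(X)-2^mY$. Bisection on $m$, with queries $(x,1)$, finds $2^m\le f(x)<2^{m+1}$. Then $\ell$ bisection steps on $Y\in[1,2]$ give the leading bits. This uses $O(\ell+\log M)$ queries of $O(L+\ell)$ bits. ∎

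### 3.4 Fast Regression in Every Symmetric Norm

A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Let $\|z\|_{(w)}$ be the sum of the $w$ largest absolute entries of $z$, or of all of them if there are fewer than $w$. By Ky Fan's dominance theorem [4, Chapter IV], if $\|z\|_{(w)}\le\|z'\|_{(w)}$ for all $w$, then $\|z\|\le\|z'\|$ for every symmetric norm.

Let $z_i=(A_{i,1},\dots,A_{i,d},b_i)$ and $k=q^d+1$. From now on, $Z$ denotes the augmented matrix $[V_q(A),b]$. Its $i$-th row is $v(z_i)^T$ for a vector $v$ of $k$ monomials in $d+1$ variables. Its entries are integers of magnitude at most $H=2^{dqL}$.

Algorithm 2 replaces each sample $i$ by a representative $\pi(i)$. Let $\hat Z$ be the matrix with rows $v(z_{\pi(i)})^T$. The parameters are

$$\mu=(kH)^{-k},\qquad\mathcal W=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\},$$

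$$T=1+|\mathcal W|\,\lceil k\log_2(knH/\mu)\rceil,\qquad\delta=1/\lceil20kT/\varepsilon\rceil .$$

Let $\Theta$ consist of the numbers $\pm\frac{\delta}{2n}(1+\delta)^l$ for $l=0,1,\dots$, up to the first $l$ at which the magnitude exceeds $2$.

---

**Algorithm 2** Coreset

1. Set $B_w=\mu\,\mathrm{Id}_k$ for each $w\in\mathcal W$.
2. **Start an epoch.** Define polynomials $u_{w,j}=(v^TB_w^{-1})_j$. Start a new instance of Theorem 8 for $\{u_{w,j}-\theta: w\in\mathcal W,\ j\le k,\ \theta\in\Theta\}$.
3. Read the next sample $z_i$ and find its label. Let $\pi(i)$ be the first sample of this epoch with that label. Increase the count of the label.
4. If this count is a power of two, including $1$, **check** whether $\|(u_{w,j}(z_{\pi(i')}))_{i'}\|_{(w)}<2$ for all $w,j$, where $i'$ ranges over the epoch so far.
5. If the check fails for some $w,j$, let $J$ index the at most $w$ terms in that norm. Replace row $j$ of $B_w$ by $\sum_{i'\in J}\mathrm{sgn}\big(u_{w,j}(z_{\pi(i')})\big)\,v(z_{\pi(i')})^T$ and go to Step 2. Otherwise go to Step 3.
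6. When the input ends, output the representatives of all epochs with their counts.

---

**Theorem 10** *Fix $d$, and let $A$ and $b$ have $L$-bit integer entries. Algorithm* CORESET *makes one pass, runs in the time (2), and outputs $\mathrm{poly}(q,L,\log n,1/\varepsilon)$ representatives. For every symmetric norm and every $y\in\mathbb R^k$,*

$$\|Zy-\hat Zy\|\le\varepsilon\|Zy\| .$$

**Proof:** *Number of epochs.* In the basis formed by the rows of $B_w$, the new row in Step 5 has $j$-th coordinate at least $2$. The replacement therefore at least doubles $|\det B_w|$. This determinant starts at $\mu^k$ and never exceeds $(knH)^k$. So there are at most $T$ epochs.

*Time.* Each row of $B_w$ is an initial row or an integer vector with entries at most $nH$ in magnitude. The family in Step 2 thus has size $\mathrm{poly}(q,L,\log n,1/\varepsilon)$, uniformly over the epochs. By Theorem 8, an epoch has polynomially many labels, and each label triggers $O(\log n)$ checks. Checks and replacements need only the representatives and their counts, so they take polynomial time. Every sample otherwise costs one query and one increment. This gives (2).

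*Accuracy.* The rows of $\hat Z$ are rows of $Z$, so we may assume that $y$ lies in the row space of $Z$. Let $Z_0$ consist of a maximal independent set of rows of $Z$. Its singular values are at most $kH$, and their product is at least $1$ because $\det(Z_0Z_0^T)$ is a positive integer. It follows that $\|Zy\|_\infty\ge\mu\|y\|_\infty$.

Put $\Delta=Zy-\hat Zy$ and fix $w\in\mathcal W$. Every row of $B_w$ is an initial row or a signed sum of at most $w$ rows of $\hat Z$ with distinct indices. Hence, at all times,

$$\|B_wy\|_\infty\le\max\{\mu\|y\|_\infty,\ \|\hat Zy\|_{(w)}\}\le\|Zy\|_{(w)}+\|\Delta\|_{(w)}. \tag{4}$$

Consider one epoch. If its last sample has a new label, omit that sample, since it represents itself and has $\Delta_i=0$. Every remaining label was present at the last successful check, and its count has at most doubled since then. So, over the remaining samples, for every $j$,

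$$\|(u_{w,j}(z_{\pi(i)}))_i\|_{(w)}\le4\qquad\text{and}\qquad|u_{w,j}(z_{\pi(i)})|<2 .$$

The values $u_{w,j}(z_i)$ and $u_{w,j}(z_{\pi(i)})$ compare in the same way with every threshold in $\Theta$. Therefore

$$|u_{w,j}(z_i)-u_{w,j}(z_{\pi(i)})|\le\delta\,|u_{w,j}(z_{\pi(i)})|+\delta/n .$$

The vector of these differences has $(w)$-norm at most $5\delta$. Moreover,

$$\Delta_i=\sum_{j=1}^k\big(u_{w,j}(z_i)-u_{w,j}(z_{\pi(i)})\big)(B_wy)_j .$$

Summing over $j$ and over the epochs, and using (4), gives

$$\|\Delta\|_{(w)}\le5kT\delta\,\big(\|Zy\|_{(w)}+\|\Delta\|_{(w)}\big).$$

As $5kT\delta\le\varepsilon/4$, we obtain $\|\Delta\|_{(w)}\le\frac\varepsilon3\|Zy\|_{(w)}$.

For an arbitrary $w'\le n$, choose $w\in\mathcal W$ with $w'\le w<2w'$. Then

$$\|\Delta\|_{(w')}\le\tfrac\varepsilon3\|Zy\|_{(w)}\le\varepsilon\|Zy\|_{(w')}.$$

Ky Fan's theorem completes the proof. ∎

**Corollary 11** *Fix $d$, and fix $p=\infty$ or a rational $p\ge1$. Multivariate polynomial regression on $L$-bit integer data is solvable deterministically, in one pass and in the time (2).*

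**Proof:** Apply Theorem 10 with accuracy $\varepsilon/5$. Minimizing $\|\hat Z(x,-1)\|_p$ is a weighted $\ell_p$ regression problem of polynomial size. Solve it to within a factor $1+\varepsilon/5$ by linear or convex programming. The resulting approximation factor is at most $(1+\varepsilon/5)^2/(1-\varepsilon/5)\le1+\varepsilon$. ∎

#### 3.4.1 High Accuracy for Least Squares

So far we have used only the labels in Theorem 8. The parameters allow approximation of higher order.

**Theorem 12** *Fix $d$. For $p=2$, multivariate polynomial regression on $L$-bit integer data is solvable deterministically, in two passes and in time*

$$n(L+\log(nq/\varepsilon))^{O(d^2)}+\mathrm{poly}(q,L,\log(n/\varepsilon)).$$

**Proof:** In the first pass, apply Theorem 10 with accuracy $1/2$. Then $Z$ and $\hat Z$ have the same kernel. By Gram–Schmidt and scaling by powers of two, find a rational matrix $W$ with $\mathrm{rank}(Z)$ columns such that $W^T\hat Z^T\hat ZW$ is diagonal with entries in $[1,4]$. The matrix $U=ZW$ has the column space of $Z$ and singular values in $[2/3,4]$. In particular, the polynomials $u_j=(v^TW)_j$ satisfy $|u_j(z_i)|\le4$.

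In the second pass, apply Theorem 8 to $\{u_j\}$. Nonzero values of these polynomials at the samples have modulus at least $2^{-\mathrm{poly}(q,L,\log n)}$. By Lemma 3, after a zoom by an inverse polynomial, every cell $\Phi$ that receives a sample has $|u_j\circ\Phi|\le8$ on its whole polydisc.

Let $r=\Theta(\log(nk/\varepsilon))$, and round each parameter $t_i$ to $\tilde t_i\in2^{-r}\mathbb Z^e\cap I^e$. By Cauchy's estimates, $u_j(z_i)u_l(z_i)$ is within $O(2^{-r})$ of the value at $\tilde t_i$ of the degree-$r$ Taylor polynomial of $(u_ju_l)\circ\Phi$.

For each label, maintain weights $\omega_i\ge0$ on its samples such that

$$\sum_i\omega_i\tilde t_i^{\,\alpha}=\sum_i\tilde t_i^{\,\alpha}\qquad\text{for all }|\alpha|\le r .$$

Insert each new sample with weight $1$, and apply Carathéodory's elimination so that the monomial vectors in the support stay linearly independent. The support has size $r^{O(d)}$. The weights are determined by the running sums, so by Cramer's rule they have $r^{O(d)}$ bits. An insertion therefore takes time $r^{O(d)}$.

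Let $\Omega=\mathrm{diag}(\omega)$. The weights sum to $n$ and reproduce the sums of all the Taylor polynomials. Hence

$$\|U^T\Omega U-U^TU\|_2=O(kn2^{-r})\le\varepsilon/10 .$$

It follows that $\|\Omega^{1/2}Zy\|_2^2=(1\pm\varepsilon/4)\|Zy\|_2^2$ for all $y$. Solving the small weighted least squares problem exactly gives the result. ∎

## 4 Limitations

Any coreset with relative error reveals whether the data can be fitted exactly. When $d$ grows, this question already appears hard. The hyperclique hypothesis [13] asserts that, for every fixed $\kappa>3$, detecting a $\kappa$-clique in an $N$-vertex $3$-uniform hypergraph requires time $N^{\kappa-o(1)}$.

**Proposition 13** *Suppose there is a constant $c$ with the following property. For every fixed $q$, given $n$ points of $\{0,\dots,q\}^d$ with targets in $\{0,1\}$, one can decide whether a polynomial of total degree at most $q$ fits them exactly in time $nd^c\,\mathrm{polylog}(n)+d^{O_q(1)}$. Then the hyperclique hypothesis is false.*

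**Proof:** Take $c$ to be a positive integer, and put $m=2c+1$ and $q=\binom m2$. Use one variable $X_{uv}$ for each pair of vertices, so $d\le N^2$. Let

$$f=\sum_C\ \prod_{\{u,v\}\subset C}X_{uv},$$

where $C$ ranges over the $m$-cliques of the hypergraph.

For each $h$-clique $C'$, create a $0/1$ point with target $0$, in which $X_{uv}=1$ exactly when $u,v\notin C'$ and $C'\cup\{u,v\}$ is a clique. The polynomial $f$ is nonzero at this point exactly when $C'$ extends to an $(h+m)$-clique.

Add all points $\alpha\in\mathbb Z_{\ge0}^d$ with $|\alpha|\le q$, with targets $f(\alpha)\in\{0,1\}$. These determine a polynomial of total degree at most $q$ uniquely. So an exact fit exists if and only if there is no $(h+m)$-clique.

For a large enough constant $h$, building and solving the instance takes time $\tilde O(N^{h+2c})=\tilde O(N^{h+m-1})$. ∎

Two questions remain in fixed dimension. The first is whether the additive term can be bounded by a polynomial in $q^d$ whose degree does not depend on $d$; the iterated projections used here do not give this. The second is whether amortization can be replaced by polynomial-time preprocessing. Algorithm 1 learns its auxiliary polynomials from the queries, and we do not know how to find them in advance in polynomial time for general $d$.
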